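# AN EQUIVALENCE BETWEEN TWO QUADRATIC PROGRAMMING ALGORITHMS ON AN EXPLICIT FORMULATION OF POLYNOMIAL SIZE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** For a convex quadratic program with a bounded feasible set, Pang showed that the iterates of Von Hohenbalken's simplicial decomposition algorithm are those of the Van de Panne-Whinston symmetric simplex method on an implicit formulation with one variable per extreme point. We replace that formulation, whose size can be exponential, by an explicit convex quadratic program with $O(n^2)$ variables and equations. Here $n$ is the number of variables of the given program in standard form. On the new program the symmetric simplex method, with its usual most-negative rule and a lexicographic ratio test, reproduces the iterates of a run of simplicial decomposition, apart from repetitions. No column generation and no nondegeneracy assumption are needed. For rational data the program can be written down in polynomial time. Among formulations whose feasible set is independent of the objective up to scaling, as ours is, the order $n^2$ is best possible for the cube.

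**Key Words.** Equivalence of algorithms, quadratic programming, simplicial decomposition, extended formulation, degenerate pivots.

## 1. INTRODUCTION

Consider the quadratic program

$$\text{minimize } f(x)=c^Tx+\tfrac12x^TCx\quad\text{subject to}\quad x\in X=\{x\in R^n: Ax=b,\ x\ge0\}.\tag{1}$$

Throughout, $C$ is symmetric positive semi-definite, $A$ is an $m\times n$ matrix of rank $m$, and $X$ is nonempty and bounded. We put $d=n-m$ and write $e$ for a vector of ones.

The symmetric simplex method of Van de Panne and Whinston (Ref. 1) solves such a program by pivoting in its Kuhn-Tucker system. The simplicial decomposition algorithm of Von Hohenbalken (Refs. 2 and 3) alternates between solving a linear program over $X$ and adjusting the weights of a few vertices. Extending a result of Cottle and Djang (Ref. 4), Pang (Ref. 5) proved that the two algorithms have the same iterates if the first is applied to the implicit formulation

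$$\text{minimize } f(P\eta)\quad\text{subject to}\quad e^T\eta=1,\ \eta\ge0,\tag{2}$$

where the columns of $P$ are the vertices of $X$. He also gave an example, due to Djang, in which the equivalence fails for the standard formulation. The program (2) may have exponentially many variables. The pivoting method can be run on it only with the help of a separate linear programming routine that generates its columns.

This paper shows that neither the exponential size nor the separate routine is necessary. After a normalization that adds at most one variable to (1), we construct an explicit convex quadratic program with

$$(d+1)(4n+1)+n$$

variables on which the symmetric simplex method follows a run of simplicial decomposition, minor cycles included. The driving variable is chosen by the original most-negative rule, applied to all the variables. Degeneracy is handled by the lexicographic ratio test and, as in Refs. 4 and 5, by dropping superfluous zero basic variables. The linear subproblems are solved by the method's own degenerate pivots.

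We also prove a matching lower bound. For the $d$-dimensional cube, a formulation that gives the equivalence for all objectives with a single feasible set needs at least $\lfloor(d-1)^2/4\rfloor$ variables. Ours has $8d^2+11d+1$, whereas (2) has $2^d$. These results concern the relation between the algorithms. We do not claim a polynomial bound on the number of pivots.

The formulation consists mainly of $d+1$ homogenized copies of $X$, each able to hold one weighted vertex. The difficulty is that the most-negative rule sees reduced costs of the same size in every copy. It may therefore move a vertex that is in use, or give weight to a new vertex before the linear subproblem is solved. We prevent this with auxiliary variables that vanish at every feasible point but magnify the reduced costs in the unused copies. They are reset automatically after each major cycle of simplicial decomposition, so that a fixed number of copies suffices for a run of any length.

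Later equivalence theorems, such as those of Best (Ref. 6) and Liu (Ref. 7), compare pivoting and active-set methods applied to one and the same formulation. Recently, Disser and Mosis (Ref. 8) gave a simulation in the direction opposite to ours. They showed that Wolfe's algorithm (Ref. 9), the least-distance case of simplicial decomposition, reproduces the simplex method for bounded nondegenerate linear programs. We know of no earlier formulation of polynomial size for which Pang's equivalence holds.

Several ingredients are borrowed. Homogenized copies of polyhedra go back to Balas (Ref. 10). Villeneuve, Desrosiers, Lübbecke and Soumis (Ref. 11) used identical copies of a subproblem to obtain compact models for problems solved by column generation. Steering the most-negative rule by coefficients of widely different sizes is familiar from the work of Disser and Skutella (Ref. 12) and of Fearnley and Savani (Ref. 13). Our lower bound counts faces, as does that of Goemans (Ref. 14).

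Section 2 states the symmetric simplex method, and Section 3 constructs the formulation. Section 4 determines the degenerate pivots made on it. Section 5 establishes the equivalence, and Section 6 proves the lower bound.

## 2. THE SYMMETRIC SIMPLEX METHOD

We use the method as described in Section 2 of Ref. 5, expressed here without tableaux. It applies to a program

$$\text{minimize } F(z)=q^Tz+\tfrac12z^TQz\quad\text{subject to}\quad Ez=h,\ z\ge0,\tag{3}$$

with $Q$ symmetric positive semi-definite. We need only the case of a bounded feasible set.

An index set $\alpha$ is a *basis* if the columns $E_\alpha$ have full row rank and $F$ is strictly convex on

$$L(\alpha)=\{z:Ez=h,\ z_i=0\text{ for }i\notin\alpha\}.$$

This is the condition that the associated Kuhn-Tucker matrix be nonsingular. The *basic solution* $z$ is the minimizer of $F$ on $L(\alpha)$. The dual variable of a nonbasic $z_t$ is

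$$u(z_t)=\nabla F(z)^T\Delta,\tag{4}$$

where $\Delta$ is any vector supported on $\alpha\cup\{t\}$ with $E\Delta=0$ and $\Delta_t=1$.

A basic variable $z_s$ is *removable* if it is not constant on $L(\alpha)$. Equivalently, $\alpha\setminus\{s\}$ is a basis, so that the principal pivot on $s$ is possible.

The method starts from a basis whose basic solution is nonnegative.

**Step 1** (Major Cycle) If no dual variable is negative, stop. Otherwise take as driving variable a $z_t$ whose dual variable is most negative. Ties may be broken arbitrarily.

**Step 2** (Ratio Test) Let $z(\theta)$ minimize $F$ subject to $Ez=h$, $z_t=\theta$, and $z_i=0$ outside $\alpha\cup\{t\}$. Let $\theta^1$ be the least $\theta$ at which a decreasing basic component of $z(\theta)$ vanishes. Let $\theta^2$ be the minimizer of $F(z(\theta))$. Either number is $\infty$ if it does not exist.

**Step 3** (In-Pivot) If $\theta^2<\theta^1$, move to $z(\theta^2)$, add $t$ to $\alpha$, and go to Step 5.

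**Step 4** (Out-Pivot or Exchange Pivot) Move to $z(\theta^1)$ and choose a blocking variable $z_s$, that is, one attaining $\theta^1$. If $z_s$ is removable, delete $s$ from $\alpha$ and return to Step 2. Otherwise replace $s$ by $t$ and go to Step 5.

**Step 5** (Degenerate Variables) While some removable basic variable is zero, delete the one of least index. Then go to Step 1.

Ties in Step 4 are broken by the lexicographic rule (Ref. 15). Among the tied variables we choose the one that would vanish first if $h$ were replaced by $h+(\tau,\tau^2,\dots)^T$, with $\tau>0$ sufficiently small. Any remaining tie goes to the least index. The perturbation is used for no other purpose.

Step 5 is the treatment of degenerate variables used in Ref. 4 and in Corollary 3.3 of Ref. 5.

## 3. THE EXPLICIT FORMULATION

Fix a starting vertex $p^0$ of $X$. Call a basis $B$ of the matrix $A$ *admissible* if the rows of $A_B^{-1}$ are lexicographically positive. We assume the following normalization.

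**(N1)** The equation $Ax=b$ implies $e^Tx=1$.

**(N2)** The vector $b$ is the first unit vector, and $p^0$ has an admissible basis $B^0$.

To obtain (N1), add an equation $e^Tx+x_{n+1}=\Omega$ with $\Omega>\max_Xe^Tx$, and divide the variables by $\Omega$. This leaves $d$ unchanged.

To obtain (N2), take any basis $B^0$ of $p^0$ and an index $i_1$ with $p^0_{i_1}>0$. Let $R$ have the columns $b$ and $A_i$ for $i\in B^0\setminus\{i_1\}$, and multiply the equations by $R^{-1}$. The new inverse basis matrix is nonnegative and nonsingular, so $B^0$ is admissible. Simplicial decomposition is unaffected by these two changes.

An admissible basis $B$ defines a vertex $p$. For each $i\notin B$ it also defines an *edge vector* $\delta$, supported on $B\cup\{i\}$, with $A\delta=0$ and $\delta_i=1$. By (N1), $e^Tp=1$ and $e^T\delta=0$. A lexicographic simplex pivot takes an admissible basis to an admissible basis. Any sequence of such pivots on negative reduced costs of a fixed cost vector is finite and never increases the cost (Ref. 15).

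Following Wolfe's terminology, call an affinely independent set $S$ of vertices a *corral* if $f$ is strictly convex on $\operatorname{aff}S$ and its minimizer $x_S$ there has positive barycentric coordinates, or *weights*. Every singleton is a corral.

For a corral $S$ and a number $\varepsilon>0$, put

$$g=\nabla f(x_S)-\big(x_S^T\nabla f(x_S)\big)e,\qquad \ell=(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)^T,\qquad a=g+\ell .$$

Then $g^Tp=\nabla f(x_S)^T(p-x_S)$ for $p\in X$. Thus $g^Tp=0$ on $S$, and $x_S$ solves (1) exactly when $g^Tp\ge0$ for all vertices $p$. Let $p^*$ be the lexicographically least minimizer of $g^Tx$ on $X$.

There are finitely many corrals. We can therefore fix $\varepsilon$ so small that, for every corral, $p^*$ is the only minimizer of $a^Tx$ on $X$ and every vertex $p$ satisfies

$$a^Tp>0\ \text{ if }g^Tp\ge0,\qquad a^Tp<0\ \text{ if }g^Tp<0.\tag{5}$$

Next fix $K\ge1$ such that, for all corrals, vertices and edge vectors, each of the numbers

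$$g_i,\quad a_i,\quad g^Tp,\quad a^Tp,\quad g^T\delta,\quad a^T\delta,\quad \|\delta\|_1$$

is zero or has absolute value in $[1/K,K]$. Put $M=10nK^2$.

For rational data these constants require no enumeration. Vertices, edge vectors and the points $x_S$ are obtained from nonsingular linear systems of polynomial size. Cramer's rule and Hadamard's inequality therefore give a number $K_0\ge1$, computable in polynomial time, such that all nonzero values of $g^Tp$, $g^T(p-p')$ and $p_i-p_i'$ have absolute value at least $1/K_0$. Here $p,p'$ range over the vertices. Then $\varepsilon=1/(4K_0)$ is small enough, and the same estimates give a $K$ of polynomial length.

The formulation has *blocks* $j=1,\dots,d+1$. Block $j$ consists of a scalar $\lambda_j$ and vectors $y^j,v^j,r^j,k^j\in R^n$. There is one further vector $w\in R^n$. All variables are nonnegative. With the abbreviations

$$\bar v=\sum_jv^j,\qquad \xi=\sum_jy^j+w+(M^3-1)\bar v,$$

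the program is

$$\text{minimize}\quad F=f(\xi)+\ell^T(w+M^3\bar v)\tag{6}$$

subject to

$$k^j+v^j=0\quad\text{for all }j,\tag{6a}$$

$$r^j+v^j-y^j-\lambda_je=0\quad\text{for all }j,\tag{6b}$$

$$Ay^j-\lambda_jb=0\quad\text{for all }j,\tag{6c}$$

$$Aw-M^4(e^T\bar v)\,b=0,\tag{6d}$$

$$e^T\xi=1.\tag{6e}$$

The equations are numbered in the order displayed, block by block. Within each block the rows of (6a) are listed in the order $n,n-1,\dots,1$, and all other groups keep their natural order. The variables $r^j_n$ are numbered before all other variables.

Finally, the method is applied after the change of units $z_t=\sigma_tz_t'$, where

$$\sigma_t=M^{-3}\text{ for }\lambda_j,\qquad 1\text{ for }y^j,\qquad M^6\text{ for }w,\qquad M^8\text{ for }v^j,r^j,k^j.\tag{7}$$

We continue to calculate in the unscaled variables. The only effect of (7) is that Step 1 compares the *prices* $\sigma_tu(z_t)$.

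The objective (6) is convex. At every feasible point, $v^j=k^j=0$ and $w=0$. Hence $\sum\lambda_j=1$, $\xi=\sum y^j\in X$ and $F=f(\xi)$. Every point of $X$ arises in this way, so (6) is a formulation of (1). Its feasible set is bounded and, in the unscaled variables, independent of $f$.

We now describe the bases that will occur, omitting the block index where possible. The triple $(v_i,r_i,k_i)$ is called *switch* $i$ of its block. A switch is *off*, *on* or *capped* when its only nonbasic variable is $v_i$, $r_i$ or $k_i$, respectively. We distinguish three kinds of block.

- A block is *occupied* if $\lambda$ is basic and each switch is off or capped.
- A block is *idle at level* $0$ if $\lambda$ is nonbasic and each switch is off or on.
- A block is *idle at level* $l$, for $1\le l\le n$, if $\lambda,v_l$ are basic and $r_l,k_l$ are nonbasic, each switch $i<l$ is off or capped, and each switch $i>l$ is off or on.

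An index set is *regular* if the following three conditions hold.

1. Every block is occupied or idle.
2. The basic components of each $y^j$, and those of $w$, form an admissible basis of $A$. The corresponding vertices are denoted by $p^j$ and $p^w$.
3. The vertices of the occupied blocks are distinct and form a corral $S$.

We write $J$ for the set of occupied blocks. The *initial basis* is the regular set in which all the admissible bases equal $B^0$, all switches are off, and only block 1 is occupied.

**Lemma 3.1.** *A regular index set is a basis. Its basic solution is feasible and has $\xi=x_S$. A basic variable that is zero in this solution is not removable. Moreover, for arbitrary right-hand sides and arbitrary values of the nonbasic variables, such a variable is determined by (6a)–(6d) independently of the $\lambda_j$ with $j\in J$.*

**Proof.** Prescribe the right-hand sides, the nonbasic variables and the $\lambda_j$ with $j\in J$. Then (6a)–(6d) have exactly one solution. Indeed, (6c) gives $y^j$ in terms of $\lambda_j$. At a level $l\ge1$, the two equations of switch $l$ give $v_l$ and $\lambda_j$, since $1+p^j_l\ne0$. The equations of each other switch give its two basic variables. Finally, (6d) gives $w$.

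With zero right-hand sides and zero nonbasic variables, the solution is $\sum_{j\in J}\lambda_jz^j$, where $z^j$ has

$$\lambda_j=1,\qquad y^j=p^j,\qquad r^j=p^j+e,\tag{8}$$

and no other nonzero components. On these solutions (6e) reads $\sum_J\lambda_j=1$, and $F=f(\sum_J\lambda_jp^j)$. This proves full row rank and strict convexity. It also shows that the $\lambda_j$ in the basic solution are the weights of $x_S$.

These weights are positive. A variable that is zero in the basic solution is therefore zero in every $z^j$, which gives the last two assertions. Q.E.D.

## 4. THE DEGENERATE PIVOTS

In this section we show that the method solves the linear subproblem before it makes a move of positive length.

**Theorem 4.1.** *Suppose that a major cycle begins at a regular basis with corral $S$ and with $p^w\in S$. If $x_S$ solves (1), the method stops after finitely many pivots, all of step length zero. Otherwise, finitely many pivots of step length zero lead to a regular basis with the same corral at which*

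*(i) $p^w=p^*$, and all switches of the occupied blocks are capped;*

*(ii) some block $j$ with $p^j=p^*$ is idle at level $n$, with switches $1,\dots,n-1$ capped; and*

*(iii) Step 1 selects $r^j_n$.*

The proof rests on two lemmas. The first concerns the driving variable and the second the blocking variable.

At a regular basis define

$$\gamma=a^Tp^w,\qquad \phi=M^4\gamma\,e+M^3a-g .$$

By (5), $\gamma\ne0$. Since $|M^3a_i-g_i|\le2KM^3\le M^4/(2K)$, every $\phi_i$ has the sign of $\gamma$, and

$$M^4/(2K)\le|\phi_i|\le2KM^4.\tag{9}$$

For a block with vertex $p$, let $I$ be the set of its switches that are on, and put

$$\mu=g^Tp+\sum_{i\in I}(1+p_i)\phi_i .$$

**Lemma 4.2.** *At a regular basis the dual variables are as follows, where $\delta$ is the edge vector of the variable in question.*

| Nonbasic variable | Dual variable |
|---|---|
| $w_i$ | $a^T\delta$ |
| $v_i$ of a switch that is off | $\phi_i$ |
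| $r_i$ of a switch that is on, or $k_i$ of a capped switch | $-\phi_i$ |
| $\lambda$ at level $0$ | $\mu$ |
| $r_l$ at level $l\ge1$ | $\mu/(1+p_l)$ |
| $k_l$ at level $l\ge1$ | $-\phi_l-\mu/(1+p_l)$ |
| $y_i$ in an occupied block or at level $0$ | $g^T\delta+\sum_{s\in I}\phi_s\delta_s$ |
| $y_i$ at level $l\ge1$ | $g^T\delta+\sum_{s\in I}\phi_s\delta_s-\delta_l\mu/(1+p_l)$ |

*The price of a nonbasic $\lambda$ has absolute value less than $M^2$. Furthermore:*

**(P1)** *If some switch variable has dual variable at most $-1/(2K)$, then Step 1 selects a switch variable whose dual variable is least among the switch variables.*

**(P2)** *If no switch variable has a negative dual variable but some $w_i$ does, then Step 1 selects such a $w_i$.*

**Proof.** Let $\Delta$ solve (6a)–(6d) with the given nonbasic variable equal to one, and with the other nonbasic variables and the $\lambda_j$, $j\in J$, equal to zero. The basic solution $z$ also solves (6a)–(6d), and it has $e^T\xi=1$. Hence $\Delta-(e^T\Delta\xi)z$ may be used in (4). Since $\nabla F(z)^Tz=\nabla f(x_S)^Tx_S$, the dual variable is

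$$g^T\Delta\xi+\ell^T(\Delta w+M^3\Delta\bar v)=g^T\sum_j\Delta y^j+a^T\Delta w+(M^3a-g)^T\Delta\bar v .$$

For $w_i$, only $\Delta w=\delta$ is nonzero. In every other case $\Delta w=M^4(e^T\Delta\bar v)p^w$. The expression then reduces to $g^T\Delta y+\phi^T\Delta v$, evaluated in the block concerned.

In the second and third rows of the table, $\Delta y=0$ and $\Delta v$ is plus or minus the $i$th unit vector. In the remaining rows, $\Delta y=p\,\Delta\lambda$, with $\delta$ added when the variable is $y_i$. Also $\Delta v_s=\Delta y_s+\Delta\lambda$ for $s\in I$. The other components of $\Delta v$ vanish, except that $\Delta v_l=-1$ for $k_l$. At level $l\ge1$, the equations of switch $l$ show that $(1+p_l)\Delta\lambda$ equals $1$, $-1$ and $-\delta_l$ for $r_l$, $k_l$ and $y_i$, respectively. This proves the table.

By (9), $|\mu|\le K+2(n+1)KM^4\le5nKM^4$. The absolute price of a $\lambda$ is therefore at most $5nKM<M^2$. That of a $y_i$ is at most

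$$K+2K^2M^4+5nK^2M^4<M^5.$$

A nonzero absolute price of a $w_i$ lies in $[M^6/K,KM^6]$, hence strictly between $M^5$ and $M^7$. A switch variable with dual variable at most $-1/(2K)$ has price below $-M^7$. Both (P1) and (P2) follow. Q.E.D.

**Lemma 4.3.** *In each of the following cases, a major cycle starting at a regular basis consists of one exchange pivot of step length zero. It ends at a regular basis with the same corral.*

*(a) The variable $v_i$ drives in an occupied block or at level $0$. Switch $i$ becomes capped or on, respectively.*

*(b) The variable $r_i$ of a switch that is on, or $k_i$ of a capped switch, drives. The switch becomes off.*

*(c) The variable $k_l$ drives at level $l\ge1$. Switch $l$ becomes on. The level falls to the largest index of a capped switch, or to $0$ if there is none.*

*(d) A block is at level $l<n$ with all switches $i>l$ on, and $r_l$ drives ($\lambda$ drives if $l=0$). The level rises to $l+1$, and switch $l$ becomes capped if $l\ge1$.*

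*(e) A variable $w_i$ drives, or a variable $y_i$ drives at level $0$. The corresponding admissible basis undergoes a lexicographic simplex pivot.*

*(f) A variable $y_i$ drives in an occupied block, and $\delta_s<0=p_s$ for some $s$. The admissible basis undergoes a lexicographic simplex pivot that does not change its vertex.*

**Proof.** Perturb the right-hand sides as in the lexicographic rule, with $\tau$ sufficiently small. Consider one block, with admissible basis $B$ and vertex $p$. Let $\kappa_i$ and $\rho_i$ be the powers of $\tau$ in its rows of (6a) and (6b). As long as the nonbasic components of $y$ are zero, (6c) gives $y=\lambda p+\zeta$. Here $\zeta$ vanishes outside $B$, and for some exponent $N_0$,

$$\zeta_B=\tau^{N_0}A_B^{-1}(1,\tau,\dots,\tau^{m-1})^T>0 .$$

Put $\Lambda_0=0$ and $\Lambda_i=(\kappa_i-\zeta_i-\rho_i)/(1+p_i)$. Then

$$k_i+v_i=\kappa_i,\qquad r_i+v_i=y_i+\lambda+\rho_i,\qquad r_i-k_i=(1+p_i)(\lambda-\Lambda_i).\tag{10}$$

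By the ordering of the equations, $\zeta$ and $\rho$ are $o(\kappa_1)$, and $\kappa_i=o(\kappa_{i+1})$. Hence

$$0=\Lambda_0<\Lambda_1<\dots<\Lambda_n.\tag{11}$$

At level $l$ we have $\lambda=\Lambda_l$. The basic components of $y$ are positive whenever $\lambda\ge0$ and no component of $y$ drives. Likewise, those of $w$ are positive whenever $\bar v\ge0$ and no component of $w$ drives. Together with (10) and (11), this shows that every zero basic variable has a positive perturbed value.

The zero variables include all variables of idle blocks and all components of $v^j$, $k^j$ and $w$. By Lemma 3.1, the behavior of the zero basic variables does not depend on the weights of the occupied blocks. If one of them decreases, then $\theta^1=0<\theta^2$ and the pivot is an exchange. It remains to identify the one whose perturbed value vanishes first.

In case (a), both $r_i$ and $k_i$ decrease. In an occupied block, $r_i$ is positive without perturbation, so $k_i$ leaves. At level $0$, (10) gives $r_i<k_i$, so $r_i$ leaves.

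In case (b), $\lambda$ and $y$ play no part. The variable $v_i$ decreases and the other basic variable of the switch increases. Thus $v_i$ leaves.

In case (c), $\lambda$ decreases from $\Lambda_l$. The basic $v_i$ remain positive while $\lambda\ge0$, as do the $r_i$ of switches that are off. No basic $k_i$ decreases. The $r_i$ of a capped switch vanishes at $\lambda=\Lambda_i$. By (11), the one with the largest index leaves, and $\lambda$ leaves if there is none.

In case (d), $\lambda$ increases from $\Lambda_l$. The only decreasing zero basic variables are the $k_i$ with $i>l$, which vanish at $\lambda=\Lambda_i$. Thus $k_{l+1}$ leaves.

In case (e), suppose first that $y_i$ drives. Then $e^Ty$ keeps its value, which is $o(\kappa_1)$. While $y\ge0$ we therefore have $0<r_s+v_s<\kappa_s$ for all $s$, so no basic switch variable vanishes. A component of $y$ must block, because $e^T\delta=0$, and the ratio test is the lexicographic one for $A$. If $w_i$ drives, the perturbed right-hand side for $w$ has the additional term $M^4(e^T\bar v)b$. This is a fixed nonnegative multiple of the first unit vector, so the order of the ratios is again lexicographic.

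In case (f), the decreasing zero basic variables are the $y_s$ with $\delta_s<0=p_s$. Their perturbed ratios are $\zeta_s/|\delta_s|$. The least of them gives the lexicographic simplex pivot, which is degenerate.

In each case the new basis is regular. By Lemma 3.1, Step 5 then does nothing. Q.E.D.

**Proof of Theorem 4.1.** Since $p^w\in S$, we have $g^Tp^w=0$. Thus $\gamma>0$ by (5), and $\phi>0$.

*Stage 1: the switches are turned off.* In a block at level $l\ge1$ we have $\mu\ge-K$. Consequently

$$u(k_l)\le-M^4/(2K)+K<-K\le u(r_l).$$

A switch that is on or capped has dual variable $-\phi_i$, and a switch that is off has a positive one. By (P1), as long as some switch is not off, the pivot is of type (b) or (c). Each such pivot reduces the sum of the levels plus the number of switches that are not off. After finitely many pivots, all switches are off and all idle blocks are at level $0$.

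Suppose that $x_S$ solves (1). Then $g^Tp\ge0$ for every vertex, so $\gamma$ stays positive. No switch variable and no $\lambda$ has a negative dual variable. Every further driving variable is a $w_i$ with $a^T\delta<0$ or a $y_i$ with $g^T\delta<0$. In an occupied block the vertex already minimizes $g^Tx$, so such a $\delta$ is not a feasible direction and case (f) applies. The other pivots are of type (e). Each admissible basis undergoes only finitely many of these pivots, and the method stops.

From now on suppose that $x_S$ does not solve (1). Then $g^Tp^*<0$ and $a^Tp^*<0$.

*Stage 2: the vertex $p^*$ is found.* While $\gamma>0$, no switch variable has a negative dual variable, and $p^w$ does not minimize $a^Tx$. By (P2), pivots of type (e) are made in $w$ until $\gamma<0$.

Now $\phi<0$. By (P1) and case (a), all switches of idle blocks are turned on and all switches of occupied blocks are capped. Their dual variables are then positive. By (P2), pivoting in $w$ resumes. It does not increase $\gamma$, and it ends with $p^w=p^*$ and no negative dual variable in $w$.

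*Stage 3: the idle blocks move to $p^*$.* There is an idle block. Indeed, $g$ vanishes on $S$ but not at $p^*$, so $S\cup\{p^*\}$ is affinely independent and $|S|\le d$.

In an idle block all switches are now on. Since $e^T\delta=0$, the price of $y_i$ is

$$(g+\phi)^T\delta=M^3a^T\delta.$$

If this price is negative, it is below $-M^2$. The price of every $\lambda$ exceeds $-M^2$, and that of a $y_i$ in an occupied block is at least $-K$. Hence pivots of type (e), for the cost vector $a$, are made in the idle blocks until none of them has a negative reduced cost. Every idle block then has the vertex $p^*$.

*Stage 4: one block rises to level $n$.* In each idle block, (9) now gives

$$\mu\le-(n+1)M^4/(2K)\le-M^4/K.$$

The price of its $\lambda$ is thus at most $-M/K<-K$. Step 1 therefore selects $\lambda_j$ for some idle block $j$, and this block rises to level 1.

Suppose that it is at level $l$, with the earlier switches capped and the later ones on. Since $\phi<0$,

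$$u(r_l)\le \frac{g^Tp^*}{1+p^*_l}\le-\frac1{2K}.$$

By Lemma 4.2, all other nonbasic switch variables, including $k_l$, have positive dual variables. Thus (P1) selects $r_l$. If $l<n$, case (d) applies. Induction on $l$ gives (i)–(iii). Q.E.D.

## 5. THE EQUIVALENCE

We now state Von Hohenbalken's algorithm, following Section 5 of Ref. 5. When the linear subproblem has several solutions, we take the lexicographically least one.

**Step V0** (Initialization) Set $S=\{p^0\}$ and $x=p^0$.

**Step V1** (Major Cycle) Let $p^*$ minimize $\nabla f(x)^Tp$ over $X$. If $\nabla f(x)^T(p^*-x)=0$, stop.

**Step V2** (Minor Cycle) Let $\bar x$ minimize $f$ on $\operatorname{aff}(S\cup\{p^*\})$. If there is no minimizer, let $\bar x$ minimize $f$ on the translate of $\operatorname{aff}S$ through $p^*$.

**Step V3** (Acceptance) If all weights of $\bar x$ with respect to $S\cup\{p^*\}$ are positive, set $x=\bar x$, add $p^*$ to $S$, and go to Step V1.

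**Step V4** (Deletion) Move $x$ to the last point of the segment from $x$ to $\bar x$ that lies in $\operatorname{conv}(S\cup\{p^*\})$. Delete from $S$ a vertex whose weight there is zero. If $S$ is now empty, set $S=\{p^*\}$ and go to Step V1. Otherwise go to Step V2.

The only remaining choice arises in Step V4, when several weights are zero at once. If this does not occur, the algorithm has a single run from $p^0$.

**Theorem 5.1.** *Let (1) be a convex quadratic program with a nonempty bounded feasible set, normalized as in Section 3. Apply the method of Section 2 to the program (6), in the units (7), from the initial basis. Then the method terminates at an optimal solution. When consecutive repetitions are omitted from both sequences, the vectors $\xi$ that it generates are exactly the vectors $x$ generated by a run of Von Hohenbalken's algorithm from $p^0$.*

*The program (6) has $(d+1)(4n+1)+n$ variables and $(d+1)(2n+m)+m+1$ equations. For rational data it can be constructed in polynomial time.*

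**Proof.** The assertions about size follow from Section 3. Theorem 4.1 describes the pivots that correspond to Step V1. The next lemma describes those that correspond to Steps V2–V4.

**Lemma 5.2.** *A major cycle that starts as in (i)–(iii) of Theorem 4.1 generates the same vectors as Steps V2–V4 started from $S$, $x_S$ and $p^*$, for permissible choices in Step V4. It strictly decreases $f$. It ends at a regular basis whose corral is the new set $S$, and this set contains $p^*$.*

**Proof.** We first identify the variables that can leave. As in (8), the only variables that change belong to the blocks $i\in J\cup\{j\}$, and each is a positive multiple of the corresponding $\lambda_i$. In particular $r^j_n=(1+p^*_n)\lambda_j$, so we may measure the step by $\theta=\lambda_j$. Along the path,

$$\xi=\sum_{i\in J}\lambda_ip^i+\theta p^*,\qquad \sum_{i\in J}\lambda_i+\theta=1,\qquad F=f(\xi).$$

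If $\lambda_i$ decreases to zero, all the changing variables of block $i$ vanish together. Its switches are capped, so in the perturbed system (10) gives

$$r^i_s=(1+p^i_s)(\lambda_i-\Lambda_s),$$

with the thresholds $\Lambda_s$ of that block. By (11), $r^i_n$ vanishes strictly before the other variables of the block. Hence Step 4 always chooses $r^i_n$ for some block whose weight has reached zero.

This variable is removable exactly when $|J|\ge2$. When it leaves, block $i$ becomes idle at level $n$. When $r^j_n$ becomes basic, block $j$ becomes occupied. In Step 5, the removable zero variables are the changing variables of occupied blocks of weight zero. The one of least index is some $r^i_n$, so Step 5 also makes such blocks idle at level $n$.

We next compare the moves. Let $S$ denote the current set $\{p^i:i\in J\}$. The path of $\xi$ is the line $x(\theta)$, where $x(\theta)$ minimizes $f$ among the points of $\operatorname{aff}(S\cup\{p^*\})$ that give weight $\theta$ to $p^*$. The function $\psi(\theta)=f(x(\theta))$ is a convex quadratic.

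We show by induction that both algorithms start each minor cycle with the same $S$ and at the same point $x(\theta_0)$, where

$$\psi'(\theta_0)<0\qquad\text{or}\qquad\psi'(\theta_0)=0<\psi''.\tag{12}$$

This holds at the start, since $\psi'(0)=g^Tp^*<0$.

If $\psi''>0$, Step V2 gives $\bar x=x(\theta^2)$ with $\theta^2\ge\theta_0$. If $\psi''=0$, then (12) shows that there is no minimizer, so $\theta^2=\infty$ and $\bar x=x(1)$. In both cases $\theta^1\le1$, since the weights on $S$ sum to $1-\theta$. Both algorithms therefore move to $x(\min\{\theta^1,\theta^2\})$.

Suppose that $\theta^1\le\theta^2$. Then $\bar x$ has a nonpositive weight, and Step V4 may delete the vertex of the block chosen in Step 4. If $|S|=1$, the pivot is an exchange and both algorithms finish with the corral $\{p^*\}$. Otherwise both continue with the smaller set $S$. The point $x(\theta^1)$ lies on the new line of minimizers. The new function $\psi$ is everywhere at least the old one and equals it at $\theta^1$. It therefore has the same first derivative there and no smaller second derivative. Thus (12) persists.

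Suppose that $\theta^2<\theta^1$. Then an in-pivot is made at $\bar x$, and $f$ is strictly convex on $\operatorname{aff}(S\cup\{p^*\})$. If all weights are positive, Step V3 accepts $\bar x$. Otherwise Steps V2 and V4 delete the vertices of weight zero one at a time, without moving from $\bar x$. Step 5 deletes the same vertices. In either case the algorithms finish with the same corral.

Finally, the initial weights on $S$ are positive and $\psi'(0)<0$, so the first move has positive length and decreases $f$. After that, $\theta$ never decreases and $f$ never increases. Hence $p^*$ belongs to the final corral. Q.E.D.

We now complete the proof of Theorem 5.1. The initial basis is regular, with $S=\{p^0\}$ and $p^w=p^0$. Suppose that the two algorithms have reached the same corral $S$, with $p^w\in S$.

If $x_S$ is optimal, Step V1 stops. By Theorem 4.1, the pivoting method also stops without changing $\xi$.

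Otherwise, Theorem 4.1 and Lemma 5.2 lead both algorithms through the same vectors to the same new corral. This corral contains $p^*=p^w$, so the argument can be repeated. Each repetition strictly decreases $f(x_S)$, and there are finitely many corrals. Q.E.D.

**Remark.** Step 5 is needed only when two weights vanish simultaneously. Indeed, a weight that is zero after an in-pivot cannot have decreased during the last move, because $\theta^2<\theta^1$. It was therefore already zero when another vertex was deleted.

## 6. THE SIZE OF THE FORMULATION

Let $Z=\{z\in R^N:Ez=h,\ z\ge0\}$, and let an affine map $T$ carry $Z$ onto the feasible set of the given program. Call $z\in Z$ *face-optimal* if it minimizes $f\circ T$ on the smallest face of $Z$ containing $z$.

If the objective of (3) agrees with $f\circ T$ on $Z$, then every major cycle of the symmetric simplex method starts at a face-optimal point. This is true for every scaling of the variables and every pivot rule. The following bound therefore applies to all these choices.

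**Theorem 6.1.** *Let $d\ge3$, and fix $Z$ and $T$ with $T(Z)=[0,1]^d$. Suppose that for every strictly convex quadratic $f$ there is a run of Von Hohenbalken's algorithm from the origin in which each major cycle starts at the image of a face-optimal point. Then*

$$N\ge\lfloor(d-1)^2/4\rfloor .$$

**Proof.** Put $\nu=\lfloor(d-1)/2\rfloor$ and $\nu'=d-1-\nu$. Split the coordinates into groups of sizes $1$, $\nu$ and $\nu'$. For any $\beta_1,\dots,\beta_\nu\in\{0,1\}^{\nu'}$, define

$$p_0=0,\qquad p_l=(1,e_l,\beta_l),\qquad L_l=\operatorname{span}\{p_1,\dots,p_l\}\qquad(1\le l\le\nu),$$

where $e_l$ is the $l$th unit vector of $R^\nu$. The vector $p_l$ is the only member of $L_\nu$ with middle part $e_l$. Hence the $2^{\nu\nu'}$ choices give distinct subspaces $L_\nu$. We show that each of them is the image of the affine hull of a face of $Z$.

First we construct an objective for which the algorithm selects $p_1,\dots,p_\nu$ in turn. For $0\le i<\nu$, let $g_i$ have first coordinate $-d$ and last part $e-2\beta_{i+1}$. Let its $l$th middle coordinate be

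$$d-(e-2\beta_{i+1})^T\beta_l\ \text{ if }l\le i,\qquad -1\ \text{ if }l=i+1,\qquad 1\ \text{ if }l>i+1.$$

Then $g_i^Tp_l=0$ for $l\le i$. Also $g_i$ is negative on the support of $p_{i+1}$ and positive elsewhere. Thus $p_{i+1}$ is the only minimizer of $g_i^Tx$ on the cube, and $g_i^Tp_{i+1}<0$. Put $g_\nu=0$.

For $0\le l<\nu$, let $s_l\in L_{l+1}$ solve

$$g_i^Ts_l=-1\qquad(0\le i\le l).$$

In the basis $p_1,\dots,p_{l+1}$ this system is triangular and nonsingular, and the coefficient of $p_{l+1}$ in $s_l$ is positive. Starting from $x_0=0$, we can therefore choose $t_l>0$ so small that $x_{l+1}=x_l+t_ls_l$ has positive weights on $p_0,\dots,p_{l+1}$.

Let $\Pi$ be the orthogonal projector onto $L_\nu^\perp$, and put

$$c=g_0,\qquad C=\Pi+\sum_{l=0}^{\nu-1}t_l^{-1}(g_{l+1}-g_l)(g_{l+1}-g_l)^T .$$

The number $(g_{l+1}-g_l)^Ts_i$ is one if $i=l$ and zero otherwise. It follows that $C$ is positive definite and that $C(t_ls_l)=g_{l+1}-g_l$. Hence $\nabla f(x_l)=g_l$, and $x_l$ minimizes $f$ on $L_l$. The algorithm therefore passes through $x_0,\dots,x_\nu$ without deleting a vertex.

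For an affine subspace $L$, let $x_L(c)$ denote the minimizer of $f$ on $L$, with $C$ fixed. This is an affine function of $c$ whose range is $L$. All the decisions in the first $\nu$ major cycles above rest on strict inequalities. So for every $c$ in some open set, the next major cycle starts at $x_{L_\nu}(c)$.

By convexity, a face-optimal point minimizes $f\circ T$ on the affine hull of its smallest face. For each $c$ in the open set, the hypothesis thus gives a face $\Phi$ of $Z$ with

$$x_{L_\nu}(c)=x_{T(\operatorname{aff}\Phi)}(c).$$

An open set is not covered by finitely many proper affine subspaces. For some $\Phi$, this equation therefore holds for all $c$. Comparing ranges gives $L_\nu=T(\operatorname{aff}\Phi)$.

The polyhedron $Z$ has at most $2^N$ nonempty faces. Hence $N\ge\nu\nu'=\lfloor(d-1)^2/4\rfloor$. Q.E.D.

The cube has a normalized standard form with $n=2d$ and $m=d$. By Theorem 5.1, the feasible set of (6) satisfies the hypothesis of Theorem 6.1 with $N=8d^2+11d+1$. The least possible $N$ in Theorem 6.1 is therefore of exact order $d^2$.

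## REFERENCES

1. Van de Panne, C. and Whinston, A., "The Symmetric Formulation of the Simplex Method for Quadratic Programming", Econometrica 37 (1969) 507-527.

2. Von Hohenbalken, B., "A Finite Algorithm to Maximize Certain Pseudoconcave Functions on Polytopes", Mathematical Programming 9 (1975) 189-206.

3. Von Hohenbalken, B., "Simplicial Decomposition in Nonlinear Programming Algorithms", Mathematical Programming 13 (1977) 49-68.

4. Cottle, R.W. and Djang, A., "Algorithmic Equivalence in Quadratic Programming I: A Least-Distance Programming Problem", Journal of Optimization Theory and Applications 28 (1979) 275-301.

5. Pang, J.S., "An Equivalence Between Two Algorithms for Quadratic Programming", Management Sciences Research Report No. 452, Carnegie-Mellon University (December 1979).

6. Best, M.J., "Equivalence of Some Quadratic Programming Algorithms", Mathematical Programming 30 (1984) 71-87.

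7. Liu, S., "An Equivalence Between Two Algorithms for General Quadratic Programming", Acta Mathematicae Applicatae Sinica 3 (1987) 37-49.

8. Disser, Y. and Mosis, N., "Wolfe's Minimum-Norm-Point Method Generalizes the Simplex Method", arXiv:2611.12680 (2026).

9. Wolfe, P., "Finding the Nearest Point in a Polytope", Mathematical Programming 11 (1976) 128-149.

10. Balas, E., "Disjunctive Programming: Properties of the Convex Hull of Feasible Points", Discrete Applied Mathematics 89 (1998) 3-44.

11. Villeneuve, D., Desrosiers, J., Lübbecke, M.E. and Soumis, F., "On Compact Formulations for Integer Programs Solved by Column Generation", Annals of Operations Research 139 (2005) 375-388.

12. Disser, Y. and Skutella, M., "The Simplex Algorithm is NP-Mighty", Proceedings of the 26th ACM-SIAM Symposium on Discrete Algorithms (2015) 858-872.

13. Fearnley, J. and Savani, R., "The Complexity of the Simplex Method", Proceedings of the 47th ACM Symposium on Theory of Computing (2015) 201-208.

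14. Goemans, M.X., "Smallest Compact Formulation for the Permutahedron", Mathematical Programming 153 (2015) 5-11.

15. Dantzig, G.B., Orden, A. and Wolfe, P., "The Generalized Simplex Method for Minimizing a Linear Form Under Linear Inequality Restraints", Pacific Journal of Mathematics 5 (1955) 183-195.
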